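\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\mH}{\mathrm{H}}
\newcommand{\mW}{\mathrm{W}}
\newcommand{\mV}{\mathrm{V}}
\newcommand{\mE}{\mathrm{E}}
\newcommand{\mS}{\mathrm{S}}
\newcommand{\mP}{\mathrm{P}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[defn]{Remark}
\newtheorem{example}[defn]{Example}

\begin{document}
\begin{frontmatter}

\title{Low-rank approximability of convection dominated problems\\ by a single weighted estimate}
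\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hierarchical matrices can compress the inverse of a differential operator when solutions, observed away from their sources, lie close to a space of small dimension. For convection-diffusion problems, Saunier, Agelas, Anciaux Sedrakian, Ben Gharbia and Claeys established this property uniformly in the P\'eclet number on clusters that follow the flow. Their proof reaches the accuracy $q^p$ in dimension $\mathcal{O}(p^{d+1})$ by a recursion over $p$ nested tubes. In this work we give a proof with no recursion. We apply the Caccioppoli inequality once, with an exponential weight that is constant along field lines, and we cancel the first sine coefficients of the weighted solution. The same argument covers constant and variable fields, needs no Poincar\'e inequality on tubes, and lowers the dimension to $\mathcal{O}(p^{d})$. Two examples, independent of the proof, delimit the scope of the result.
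\end{abstract}

\end{frontmatter}

\section*{Introduction}

The hierarchical approximation of inverse finite element matrices was justified for elliptic problems with rough coefficients by Bebendorf and Hackbusch \cite{BH}, then by B\"orm \cite{Borm} and by Faustmann, Melenk and Praetorius \cite{FMP}. These works share one method. A Poincar\'e inequality and a Caccioppoli inequality are applied in turn on $p$ nested domains, and each step adds a space of local solutions to the approximation. This gives the accuracy $q^p$ with rank $\mathcal{O}(p^{d+1})$.

The constants in this method deteriorate when convection dominates, and Le Borne \cite{LeBorne} proposed to adapt the block structure to the flow. Saunier, Agelas, Anciaux Sedrakian, Ben Gharbia and Claeys \cite{SAABC} then observed that the Caccioppoli inequality is uniform in the P\'eclet number if the cut-off is constant along field lines. Running the recursion on nested tubes, they obtained their main result, a P\'eclet-uniform approximation theorem for constant fields \cite[Prop.~2.4]{SAABC} and for variable fields \cite[Prop.~3.5]{SAABC}.

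The elliptic theory has also progressed. Ma \cite{Ma} reduced the exponent $d+1$ to $d$, in a framework that includes convection with P\'eclet-explicit constants. For pure diffusion, Jin \cite{Jin} and Hauck, Ma and Peterseim \cite{HMP} reached $d-1$. The proof in \cite{HMP} is the shortest that we know of in this area. It still goes through nested layers: it imposes vanishing cell averages in each layer and, following Li and Wang \cite{LW}, compares the Gram determinants of successive layers by Hadamard's inequality.

In this work we prove the theorem of \cite{SAABC} with no layers at all. Our contributions are the following.
\begin{itemize}
\item We use \textbf{one exponential weight and one set of linear constraints}. The approximation is the solution for an orthogonal projection of the source, and its error follows from the single line \eqref{key}. No induction, determinant or space of local solutions is involved.
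\item We obtain both error estimates of \cite{SAABC} in dimension $\mathcal{O}(p^d)$ instead of $\mathcal{O}(p^{d+1})$.
\item We reduce the case of a variable field to the choice of one function.
\item We show that a geometric convention used in \cite{SAABC} cannot be dropped. We also examine the matrix statement \cite[Prop.~2.5]{SAABC}, which is given there without proof. We prove it up to the Galerkin error, and show that it is false without that term if the constants are to be independent of the mesh size and of the diffusion.
\end{itemize}

The ingredients are not new. Tube clusters and the inequality of Lemma~\ref{cacc} come from \cite{SAABC}; see also \cite[Lemma~3.4]{MM} for the case without convection. Exponential weights go back to Combes and Thomas \cite{CT} and Agmon \cite{Agmon}, and weights adapted to the flow are classical for convection-diffusion \cite{JSW}. That vanishing coarse moments force exponential decay is the principle of M\aa lqvist and Peterseim \cite{MP}, and it was used to bound approximation widths in \cite[Section~6.3]{FHKP}. What we add is the remark that constraints placed on the \emph{weighted} solution give the low-rank estimate in one step.

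Section~\ref{s1} fixes the notation. Section~\ref{s2} contains the argument and applies it to constant fields, and Section~\ref{s3} applies it to variable fields. The proof is complete at that point. Section~\ref{s4} discusses the finite element matrix and the two examples, and Section~\ref{s5} concludes.

\section{Problem setting}\label{s1}

Let $\Omega\subset\RR^d$, $d\geq2$, be bounded and open. Let $\epsilon>0$, $\bb\in C^1(\RR^d)^d$ and $\beta\in\mL^\infty(\Omega)$, with the standing assumption of \cite{SAABC},
\[
\beta-\tfrac12\,\mathrm{div}\,\bb\geq\beta_0>0\quad\text{in }\Omega .
\]
We write $\Vert\cdot\Vert$ for the norm of $\mL^2(\Omega)$ and extend functions of $\mH^1_0(\Omega)$ by zero. For a measurable $\sigma\subset\Omega$, we view $\mL^2(\sigma)$ as the subspace of $\mL^2(\Omega)$ of functions vanishing outside $\sigma$. The Dirichlet problem for $-\epsilon\Delta+\bb\cdot\nabla+\beta$ has the bilinear form
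\[
a(u,v):=\int_\Omega\epsilon\nabla u\cdot\nabla v+v\,\bb\cdot\nabla u+\beta uv\,d\bx ,
\]
and an integration by parts gives
\begin{equation}\label{coer}
a(v,v)\geq\epsilon\Vert\nabla v\Vert^2+\beta_0\Vert v\Vert^2\qquad\forall v\in\mH^1_0(\Omega).
\end{equation}
Hence for $f\in\mL^2(\Omega)$ there is a unique $\mS f\in\mH^1_0(\Omega)$ with $a(\mS f,\varphi)=\int_\Omega f\varphi\,d\bx$ for all $\varphi\in\mH^1_0(\Omega)$, and
\begin{equation}\label{stab}
\Vert\mS f\Vert\leq\beta_0^{-1}\Vert f\Vert .
\end{equation}
The aim is to approximate $\mS f$ on a set $\tau$, for all $f\in\mL^2(\sigma)$, from one space of small dimension, with bounds independent of $\epsilon$. The pair $(\tau,\sigma)$ is called \emph{admissible} if $0<\diam(\tau)\leq2\eta\,\dist(\tau,\sigma)$, where $\eta>0$ is fixed.

\section{The weighted estimate and the case of constant advection}\label{s2}

The field $\bb$ is arbitrary until Section~\ref{s23}.

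\subsection{P\'eclet-uniform Caccioppoli inequality}

We keep the gradient of the cut-off inside the integral, so that the cut-off can serve as a weight.

\begin{lem}\label{cacc}
Let $f\in\mL^2(\Omega)$ and $u=\mS f$. If $w\in\mW^{1,\infty}(\Omega)$ satisfies $\bb\cdot\nabla w=0$ and $wf=0$, then
\[
\Vert\nabla(wu)\Vert\leq\Vert u\nabla w\Vert .
\]
\end{lem}
\begin{proof}
Both $wu$ and $w^2u$ belong to $\mH^1_0(\Omega)$, and almost everywhere
\[
|\nabla(wu)|^2=\nabla u\cdot\nabla(w^2u)+u^2|\nabla w|^2,\qquad wu\;\bb\cdot\nabla(wu)=w^2u\;\bb\cdot\nabla u .
\]
Therefore $a(wu,wu)=a(u,w^2u)+\epsilon\Vert u\nabla w\Vert^2$. Since $a(u,w^2u)=\int_\Omega fw^2u\,d\bx=0$, the claim follows from \eqref{coer} after division by $\epsilon$.
\end{proof}

\subsection{Approximation in low dimension}

The only other tool is the sine series on a cube.

\begin{lem}\label{sine}
Let $Q$ be an open cube of side $R$ and let $\mu>0$. There is a space $\mE\subset\mL^2(Q)$ with $\dim\mE\leq(\mu R/\pi)^d$ such that every $z\in\mH^1_0(Q)$ orthogonal to $\mE$ in $\mL^2(Q)$ satisfies $\mu\Vert z\Vert_{\mL^2(Q)}\leq\Vert\nabla z\Vert_{\mL^2(Q)}$.
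\end{lem}
\begin{proof}
Take $Q=(0,R)^d$. The functions $\prod_i\sin(\pi k_ix_i/R)$, with integers $k_i\geq1$, form an orthogonal basis of Dirichlet eigenfunctions, with eigenvalues $(\pi|k|/R)^2$. Let $\mE$ be spanned by those for which all $k_i\leq\mu R/\pi$. The other eigenvalues exceed $\mu^2$, and Parseval's identity concludes.
\end{proof}

In the next statement, $\rho$ should be thought of as the distance to $\tau$ measured across the flow.

\begin{prop}\label{main}
Let $\eta,\delta,\kappa>0$, $q\in(0,1)$ and $p\geq2$. Let $\tau\subset\RR^d$ be open and $\sigma\subset\Omega$. Suppose that $\rho\in\mW^{1,\infty}(\Omega)$ satisfies
\begin{gather}
\bb\cdot\nabla\rho=0,\qquad|\nabla\rho|\leq\kappa,\qquad\rho=0\ \text{on }\tau\cap\Omega,\label{H1}\\
\rho\geq\delta\ \text{on }\sigma,\qquad\diam\{\rho<\delta\}\leq2(1+\eta)\delta .\label{H2}
\end{gather}
Then there is a space $\mV\subset\mH^1(\tau)$ with
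\begin{equation}\label{dim}
\dim\mV\leq C_{\dim}\,p^d,\qquad C_{\dim}:=\Big(\frac{4\kappa(1+\eta)}{\pi q}\Big)^d,
\end{equation}
such that for every $f\in\mL^2(\sigma)$ the solution $u=\mS f$ is approximated by some $v\in\mV$ with
\begin{equation}\label{err}
\Vert\nabla u-\nabla v\Vert_{\mL^2(\tau)}\leq\frac{\kappa}{3\beta_0}\,\frac p\delta\,q^{p-1}\Vert f\Vert,\qquad
\Vert u-v\Vert_{\mL^2(\tau)}\leq\frac{1}{6\beta_0}\,q^p\Vert f\Vert .
\end{equation}
\end{prop}

\begin{proof}
Set
\[
\lambda:=\log(1+6q^{-p}),\qquad\mu:=2\kappa\lambda/\delta,\qquad w:=\exp\big(\lambda\max(1-\rho/\delta,\,0)\big)-1 .
\]
Note that $\lambda\leq2+p\log(1/q)\leq p/q$. The weight $w$ equals $6q^{-p}$ on $\tau\cap\Omega$, and it satisfies $\bb\cdot\nabla w=0$ and $|\nabla w|\leq\frac\mu2(w+1)$. By \eqref{H2} it vanishes on $\sigma$ and outside a cube $Q$ of side $R=2(1+\eta)\delta$. In particular $w\,\mS g\in\mH^1_0(Q)$ for every $g\in\mL^2(\Omega)$.

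Take $\mE$ from Lemma~\ref{sine}. The sources $g\in\mL^2(\sigma)$ such that $w\,\mS g\perp\mE$ form a closed subspace of $\mL^2(\sigma)$, of codimension at most $\dim\mE$. Let $\mP$ be the orthogonal projection of $\mL^2(\sigma)$ onto the orthogonal complement of this subspace. We define $v:=(\mS\mP f)|_\tau$ and let $\mV$ be the range of $f\mapsto v$. Then $\dim\mV\leq(\mu R/\pi)^d\leq C_{\dim}p^d$.

The error $r:=\mS(f-\mP f)$ satisfies $wr\perp\mE$. Lemmas~\ref{sine} and~\ref{cacc} thus give
\begin{equation}\label{key}
\mu\Vert wr\Vert\;\leq\;\Vert\nabla(wr)\Vert\;\leq\;\Vert r\nabla w\Vert\;\leq\;\frac\mu2\big(\Vert wr\Vert+\Vert r\Vert\big).
\end{equation}
Comparing the two ends yields $\Vert wr\Vert\leq\Vert r\Vert$, and then $\Vert\nabla(wr)\Vert\leq\mu\Vert r\Vert$. Moreover $\Vert r\Vert\leq\Vert f\Vert/\beta_0$ by \eqref{stab}. On $\tau$ we have $u-v=\frac16q^p\,wr$, and \eqref{err} follows since $\mu\leq2\kappa p/(q\delta)$.
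\end{proof}

For an admissible pair, \eqref{H2} holds with $\delta=\dist(\tau,\sigma)$ as soon as
\begin{equation}\label{H3}
\rho(\bx)\geq\dist(\bx,\tau)\qquad\forall\bx\in\Omega .
\end{equation}
Indeed $\{\rho<\delta\}$ then lies in the open $\delta$-neighbourhood of $\tau$, which misses $\sigma$ and has diameter at most $\diam(\tau)+2\delta$. It only remains to exhibit $\rho$ for tube clusters.

\subsection{Tube clusters of a constant field}\label{s23}

Let $\bb$ be constant and parallel to the first axis, and write $\bx=(x_1,\bx')$. A \emph{tube cluster} is a set $\tau=\Omega\cap(\RR\times\tau_\perp)$ with $\tau_\perp\subset\RR^{d-1}$ open. We may assume that $\tau_\perp$ is the projection of $\tau$. The enlarged tube is $\tau_\delta:=\{\bx\in\Omega:\dist(\bx',\tau_\perp)<\delta\}$.

\begin{prop}\label{const}
Let $\eta>0$, $q\in(0,1)$, $p\geq2$, let $\tau$ be a tube cluster and let $\sigma\subset\Omega$. The conclusions \eqref{dim}--\eqref{err} hold in each of the following cases.
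\begin{enumerate}
\item[(a)] $\Omega$ is arbitrary, $\delta=\dist(\RR\times\tau_\perp,\sigma)>0$ and $\diam(\tau_\delta)\leq2(1+\eta)\delta$. Here $\kappa=1$.
\item[(b)] $\Omega$ is a convex polyhedron or a cylinder $I\times\Omega_\perp$, the pair $(\tau,\sigma)$ is admissible and $\delta=\dist(\tau,\sigma)$. Here $\kappa$ depends only on $\Omega$, and $\kappa=1$ for a cylinder.
\end{enumerate}
\end{prop}
\begin{proof}
The function $\rho(\bx):=\kappa\,\dist(\bx',\tau_\perp)$ satisfies \eqref{H1}. In case (a), the hypothesis is \eqref{H2}. In case (b), $\Omega=\{\bx'\in\Omega_\perp,\ g_-(\bx')<x_1<g_+(\bx')\}$ for two $M$-Lipschitz functions $g_\pm$, with $M=0$ for a cylinder. Given $\bx\in\Omega$, write $x_1=(1-t)g_-(\bx')+tg_+(\bx')$. For any $\by'\in\tau_\perp$, the point $\big((1-t)g_-(\by')+tg_+(\by'),\by'\big)$ belongs to $\tau$ and lies within $\sqrt{1+M^2}\,|\bx'-\by'|$ of $\bx$. So \eqref{H3} holds with $\kappa=\sqrt{1+M^2}$.
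\end{proof}

\begin{rem}\label{convention}
Case (a) is \cite[Prop.~2.4]{SAABC} as it is proved there. That proof takes for $\delta$ the distance across the flow, identifies it with $\dist(\tau,\sigma)$, and bounds the diameters of the enlarged tubes by $2(1+\eta)\delta$. It yields the dimension $(4\sqrt d(1+\eta)/(\pi q)+1/2)^dp^{d+1}$ and the error constant $1/(e\beta_0)$, both larger than ours. Since $\eta$ can be increased, (a) gives bounds independent of $\epsilon$ for every pair with $\delta>0$, in every domain. When the distance across the flow is zero, the conclusion can fail even for an admissible pair; see Example~\ref{exL}.
\end{rem}

\section{Study of the non constant case}\label{s3}

We work in the setting of \cite[Prop.~3.5]{SAABC}. Let $\phi(\by,s)$ be the flow of $\bb$, and let $H\simeq\RR^{d-1}$ be a hyperplane transversal to the field. The domain, prolonged along the field lines if necessary, is assumed to be straightened into a parallelepiped. This means that there are an interval $I$, a convex open set $\Gamma\subset H$, an open set $D\supset\Omega$ and a $C^1$-diffeomorphism
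\[
\Phi=(\Phi_1,\Phi'):D\to I\times\Gamma,\qquad\Phi^{-1}(s,\by)=\phi(\by,s),
\]
such that
\[
\kappa_\Phi:=\sup_D\Vert\mathrm{D}\Phi\Vert\ \sup_{I\times\Gamma}\Vert\mathrm{D}\Phi^{-1}\Vert<\infty .
\]
The number $\kappa_\Phi$ is at most the constant $C_\Phi$ of \cite[Lemma~3.3]{SAABC}. A \emph{tube cluster} is an open union of field lines of $D$, that is, $\tau=\Phi^{-1}(I\times\Gamma_0)$ with $\Gamma_0\subset\Gamma$ open. The statement in \cite{SAABC} is the case $D=\Omega$.

\begin{prop}\label{nonconst}
Let $\eta>0$, $q\in(0,1)$, $p\geq2$, let $\tau$ be a tube cluster and let $\sigma\subset\Omega$ satisfy $\diam(\tau)\leq2\eta\,\dist(\tau,\sigma)$. There is a space $\mV\subset\mH^1(\tau)$ of dimension at most $C_{\dim}p^d$ such that, for every $f\in\mL^2(\sigma)$, the solution $u=\mS f$ and some $v\in\mV$ satisfy
\[
\Vert\nabla u-\nabla v\Vert_{\mL^2(\tau)}\leq C\frac{p}{\dist(\tau,\sigma)}\,q^{p-1}\Vert f\Vert,\qquad
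\Vert u-v\Vert_{\mL^2(\tau)}\leq Cq^p\Vert f\Vert ,
\]
where $C=\kappa_\Phi/(3\beta_0)$ and $C_{\dim}=(4\kappa_\Phi(1+\eta)/(\pi q))^d$.
\end{prop}
\begin{proof}
Let $K:=\sup\Vert\mathrm{D}\Phi^{-1}\Vert$ and $\rho(\bx):=K\,\dist(\Phi'(\bx),\Gamma_0)$. This function is constant along field lines and vanishes on $\tau$, and $|\nabla\rho|\leq\kappa_\Phi$. So \eqref{H1} holds. If $\Phi(\bx)=(s,\by)$ and $\by_0\in\Gamma_0$, the point $\Phi^{-1}(s,\by_0)$ belongs to $\tau$, and it lies within $K|\by-\by_0|$ of $\bx$ because $\Gamma$ is convex. So \eqref{H3} holds. Proposition~\ref{main} applies with $\kappa=\kappa_\Phi\geq1$.
\end{proof}

No Poincar\'e inequality on $\tau$ is needed, because the function $wr$ in \eqref{key} extends by zero to a cube whatever the shape of the tube.

\section{Finite element matrices and limits of the result}\label{s4}

\subsection{Blocks of the inverse matrix}

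Let $\Omega$ be polyhedral, with a shape-regular quasi-uniform simplicial mesh of size $h$. Let $(\varphi_i)$ be the $\mathbb{P}_1$ nodal basis at the interior nodes, let $A_{ij}=a(\varphi_j,\varphi_i)$, and let $\mS_h$ be the Galerkin solution operator. We denote by $t$ and $s$ the sets of indices whose basis functions vanish almost everywhere outside $\tau$ and $\sigma$ respectively. The transfer to matrices by a Cl\'ement-type operator, due to B\"orm \cite{Borm} and invoked in \cite{SAABC}, gives the following.

\begin{cor}\label{matrix}
Under the hypotheses of Proposition~\ref{const} or~\ref{nonconst}, there is a matrix $B$ of rank at most $C_{\dim}p^d$ such that
\[
\big\Vert A^{-1}|_{t\times s}-B\big\Vert_2\leq C_{\mathrm{mesh}}\,h^{-d}\Big(\frac{q^p}{6\beta_0}+\Vert\mS-\mS_h\Vert_{\mL^2\to\mL^2}\Big),
\]
where $C_{\mathrm{mesh}}$ depends only on $d$ and on the regularity constants of the mesh.
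\end{cor}
\begin{proof}
For each $i$ choose an element in the support of $\varphi_i$. Let $\xi_i$ be the function, affine on that element and zero elsewhere, with $\int\xi_i\varphi_j\,d\bx=\delta_{ij}$ for all nodes $j$. Define $\Lambda_tz:=(\int\xi_iz\,d\bx)_{i\in t}$, and $\Lambda_s$ likewise. Each element is chosen at most $d+1$ times, so by scaling $\Vert\Lambda_t\Vert^2,\Vert\Lambda_s\Vert^2\leq C_{\mathrm{mesh}}h^{-d}$. The source $\Lambda_s^*c=\sum_{j\in s}c_j\xi_j$ lies in $\mL^2(\sigma)$ and has load vector $c$, hence $A^{-1}|_{t\times s}=\Lambda_t\mS_h\Lambda_s^*$. As $\Lambda_tz$ depends only on $z|_\tau$, the bound for $B:=\Lambda_t\mS\mP\Lambda_s^*$ follows from \eqref{err}.
\end{proof}

The factor $h^{-d}$ reflects the normalization of the nodal basis. In \cite[Prop.~2.5]{SAABC} the bound is stated as $Cq^p$, with no Galerkin error. The next example shows that this term cannot be removed uniformly in $h$ and $\epsilon$, even if the factor $h^{-d}$ is kept. The cause is the familiar one of spurious modes with a wrong group velocity \cite{Trefethen}.

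\begin{example}\label{exM}
Take $\Omega=(0,L)^2$ with an integer $L\geq5$ to be fixed, $\bb=(1,0)$, $\beta=2$, and the tubes $\sigma=(0,L)\times(0,1)$ and $\tau=(0,L)\times(2,3)$. They are admissible with $\eta=L$. Use squares of side $h$, $1/h\in\mathbb{N}$, cut in the direction $(1,1)$, and let $\epsilon=h^3$. \emph{There is $c>0$ such that, for every $n$ and all small enough $h$, the block $h^2A^{-1}|_{t\times s}$ has $n$ singular values at least $c$.}

In compass notation, the row of $A$ at an interior node reads
\begin{align*}
(Au)_0={}&\epsilon\,(4u_0-u_E-u_W-u_N-u_S)+\tfrac h6(2u_E-2u_W+u_{NE}-u_{SW}-u_N+u_S)\\
&+\tfrac{h^2}6(6u_0+u_E+u_W+u_N+u_S+u_{NE}+u_{SW}).
\end{align*}
For $U\in C_c^\infty(\Omega)$, let $[U]$ be the vector with entries $(-1)^{i+j}U(ih,jh)$. Its Euclidean norm satisfies $h|[U]|\to\Vert U\Vert$. Taylor's formula gives, entrywise,
\begin{equation}\label{alias}
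A[U]=\tfrac{h^2}3[F]+\mathcal{O}(h^3),\qquad F:=-U_x+2U_y+2U .
\end{equation}
The mass matrix is at least $h^2/4$ times the identity, so \eqref{coer} gives $\Vert h^2A^{-1}\Vert_2\leq2$.

Fix a smooth $\chi$ equal to $0$ near $(-\infty,0]$ and to $1$ near $[1,\infty)$, and set $c_0:=2\Vert\chi'\Vert_{\mL^2}$. Choose $L$ so that $2c_0e^{1-L}\leq e^{-3}$. For $g$ in a fixed $n$-dimensional subspace of $C_c^\infty(L,2L)$, normalized by $\int g^2=2$, take
\[
U(x,y):=g(2x+y)\,\chi(y)\,\chi(L-y)\,e^{-y}.
\]
Then $F=2g(2x+y)\,e^{-y}\frac{d}{dy}\big(\chi(y)\chi(L-y)\big)$ splits as $F_0+F_1$, with $F_0$ supported in $\sigma$ and $F_1$ in $\{y>L-1\}$. We have $\Vert F_0\Vert\leq c_0$, $\Vert F_1\Vert\leq c_0e^{1-L}$ and $\Vert U\Vert_{\mL^2(\tau)}\geq e^{-3}$. Applying $3A^{-1}$ to \eqref{alias} and keeping the indices in $t$, we get, uniformly in $g$,
\[
h\,\big|h^2A^{-1}|_{t\times s}[F_0]\big|\geq3e^{-3}-2c_0e^{1-L}-o(1)\geq2e^{-3}-o(1),\qquad h\,|[F_0]|\leq c_0+o(1).
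\]
The claim follows from the min-max principle, with $c=e^{-3}/c_0$.
\end{example}

\subsection{Distance must be measured across the flow}

We now justify the last assertion of Remark~\ref{convention}.

\begin{example}\label{exL}
Take $\bb=(1,0)$, $\beta=1$ and the L-shaped domain
\[
\Omega=\big((0,3)\times(-1,1)\big)\setminus\big((0,2]\times[0,1)\big).
\]
The tube $\tau=(2,3)\times(0,1)$ and the set $\sigma=(0,1)\times(-1,0)$ are admissible with $\eta=1$. \emph{There are no $n$ and $C$ such that, for all $\epsilon\in(0,1)$, some space $\mV$ of dimension at most $n$ gives $\inf_{v\in\mV}\Vert\nabla(\mS f-v)\Vert_{\mL^2(\tau)}\leq C\Vert f\Vert$ for all $f\in\mL^2(\sigma)$.}

Suppose otherwise. Fix a nonzero $\chi\geq0$ in $C_c^\infty(0,1)$ and an $(n+1)$-dimensional subspace of $C_c^\infty(-1,0)$. For each $\epsilon$ choose $G_\epsilon$ of unit norm in this subspace so that the solution $u$ for $f=\chi(x)G_\epsilon(y/\sqrt\epsilon)$ has $\nabla u\perp\nabla\mV$ in $\mL^2(\tau)$. Then $\Vert\nabla u\Vert_{\mL^2(\tau)}\leq C\Vert f\Vert$. Set $U_\epsilon(x,Y):=u(x,\sqrt\epsilon\,Y)$ on $(0,3)\times\RR$. By \eqref{coer}, the functions $U_\epsilon$, $\partial_YU_\epsilon$ and $\sqrt\epsilon\,\partial_xU_\epsilon$ are bounded in $\mL^2$. By the choice of $G_\epsilon$, the norm of $\partial_YU_\epsilon$ on $\{Y>0\}$ is $\mathcal{O}(\sqrt\epsilon)$.

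Along a sequence $\epsilon\to0$, we thus have $G_\epsilon\to G\neq0$ and $U_\epsilon\rightharpoonup U$ in $\mL^2$, with $U_Y\in\mL^2$ and $U=0$ for $Y>0$. On $(2,3)\times\RR$ the function $e^xU$ solves the heat equation. It is therefore analytic in $Y$, and so it vanishes there.

Let $Z$ be smooth on $[0,3]\times(-\infty,0]$, with bounded support, and zero on $\{x=3\}$ and $\{Y=0\}$. We test the equation for $U_\epsilon$ with $mZ$, where $m:=1-e^{-x/\epsilon}$. Since $\epsilon m'+m=1$, the limit is
\[
\iint_{Y<0}U(Z-Z_x)+U_YZ_Y=\iint_{Y<0}\chi GZ .
\]
This is the weak form of $U_x-U_{YY}+U=\chi G$ on $\{Y<0\}$, with zero data at $x=0$ and at $Y=0$. The sine transform in $Y$ gives $\widehat U(x,k)=\widehat G(k)\int_0^x\chi(s)e^{-(1+k^2)(x-s)}ds$. For $x>2$ the left side is zero and the integral is positive. Hence $G=0$, a contradiction.
\end{example}

\section{Conclusion}\label{s5}

The P\'eclet-uniform approximation theorem on tube clusters follows from the chain of inequalities \eqref{key}. The weight produces the exponential accuracy, and the number of sine modes needed to absorb its gradient gives the rank $\mathcal{O}(p^d)$. The geometry of the flow enters only through a Lipschitz function that is constant along field lines.

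We do not know whether the exponent $d-1$, available for pure diffusion \cite{Jin,HMP}, can be reached uniformly in $\epsilon$. At the discrete level, Example~\ref{exM} shows that a uniform result with no discretization error requires a restriction on the mesh or a different scheme.

\begin{thebibliography}{99}

\bibitem{BH} M.~Bebendorf, W.~Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, Numer. Math. 95 (2003) 1--28.

\bibitem{Borm} S.~B\"orm, Approximation of solution operators of elliptic partial differential equations by $\mathcal H$- and $\mathcal H^2$-matrices, Numer. Math. 115 (2010) 165--193.

\bibitem{FMP} M.~Faustmann, J.~M.~Melenk, D.~Praetorius, $\mathcal H$-matrix approximability of the inverses of FEM matrices, Numer. Math. 131 (2015) 615--642.

\bibitem{LeBorne} S.~Le Borne, $\mathcal H$-matrices for convection-diffusion problems with constant convection, Computing 70 (2003) 261--274.

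\bibitem{SAABC} A.~Saunier, L.~Agelas, A.~Anciaux Sedrakian, I.~Ben Gharbia, X.~Claeys, Hierarchical matrix approximability of inverse of convection dominated finite element matrices, arXiv:2512.04824 (2025).

\bibitem{Ma} C.~Ma, A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs, Found. Comput. Math. 26 (2026) 1699--1758.

\bibitem{Jin} K.~Jin, Local approximation widths for elliptic equations with measurable coefficients, manuscript (2026), as cited in \cite{HMP}.

\bibitem{HMP} M.~Hauck, C.~Ma, D.~Peterseim, Local approximation of $A$-harmonic functions and the super-localization conjecture, arXiv:2610.25230 (2026).

\bibitem{LW} P.~Li, J.~Wang, Counting dimensions of $L$-harmonic functions, Ann. of Math. 152 (2000) 645--658.

\bibitem{MM} C.~Ma, J.~M.~Melenk, Exponential convergence of a generalized FEM for heterogeneous reaction-diffusion equations, arXiv:2209.01957 (2022).

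\bibitem{CT} J.~M.~Combes, L.~Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, Comm. Math. Phys. 34 (1973) 251--270.

\bibitem{Agmon} S.~Agmon, Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations, Princeton University Press, 1982.

\bibitem{JSW} C.~Johnson, A.~H.~Schatz, L.~B.~Wahlbin, Crosswind smear and pointwise errors in streamline diffusion finite element methods, Math. Comp. 49 (1987) 25--38.

\bibitem{MP} A.~M\aa lqvist, D.~Peterseim, Localization of elliptic multiscale problems, Math. Comp. 83 (2014) 2583--2603.

\bibitem{FHKP} P.~Freese, M.~Hauck, T.~Keil, D.~Peterseim, A super-localized generalized finite element method, Numer. Math. 156 (2024) 205--235.

\bibitem{Trefethen} L.~N.~Trefethen, Group velocity in finite difference schemes, SIAM Rev. 24 (1982) 113--136.

\end{thebibliography}

\end{document}
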